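# Tight Horizon Bounds for Safe Exploration of Drifting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based model predictive control explores safely by certifying a return trajectory to a safe set. Standard certificates apply a Lipschitz bound at every step, so the data they need can grow exponentially in the return horizon $T$. In this paper, we determine the true dependence on $T$ for resettable systems in which one known coordinate advances at a constant rate and the model error has a fixed norm bound in a squared exponential or Matérn ($\nu>1$) kernel space. If the prior model amplifies perturbations at most like $t^{p-1}$ and a continuous corridor of safe trajectories exists, then $\exp(O(T^{1-1/(2p)}))$ runs suffice. For a chain of $p$ integrators, this order of the exponent is optimal under noisy observations and, for Matérn kernels, even when whole trajectories are observed exactly. For one integrator, the squared exponential kernel and noisy observations, we also find the leading constant of the exponent. On the same chains, the SafeMPC scheme of Koller et al. needs $\exp(\Omega(T))$ noisy observations.

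## I. Introduction

A controller that learns on a safety-critical system can try a new state only if it knows a way back. In the SafeMPC scheme of Koller, Berkenkamp, Turchetta and Krause [1], the way back is a trajectory of $T$ steps whose confidence tube ends in a safe set. Longer horizons give access to more states, but they also produce wider tubes. In the experiments of [1], exploration improves up to $T=4$ and is slower for $T=5$. The authors suggest increasing the horizon as data accumulate.

In this paper we ask how fast the horizon can be increased. The tube of [1] lets the model error push neighboring trajectories apart at its maximal rate in every step. A function of bounded norm in a reproducing kernel Hilbert space (RKHS) cannot do this along a trajectory that keeps moving. We show how much this restriction gains, and that no algorithm gains more.

*Related Work:* Prajapat et al. [2] reduce the conservatism of [1] by sampling dynamics from the Gaussian process (GP) posterior. The remaining error is still propagated with a Lipschitz constant $L$, and grows exponentially if $L>1$. The closest guarantee to ours is [3], which proves finite-time safe exploration of unknown dynamics, even without resets. Its required model accuracy scales inversely with $\sum_{i<T}L^i$. Its lower bound is inherited from GP bandits [4] and concerns the accuracy. We are not aware of earlier matching bounds in the horizon for this problem.

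Several of our tools are known. Expanding a safe set through its most uncertain points goes back to [5], and we follow [3] in exploring along a continuous family of safe plans. Hiding a perturbation where no sample was taken is the method of [4], [6]. Integrator chains appear as hard instances for linear identification in [7]. The $p$-th root in our exponent reflects the classical sensitivity of Jordan blocks [8].

*Our Contribution:* We consider systems with a known coordinate that advances at a constant rate, a state-dependent model error of RKHS norm at most $B$, and resets as in the static experiment of [1]. We show that over $\tau$ steps the Lipschitz constant of the error can be replaced by $B\Lambda/\sqrt\tau$, where $\Lambda$ is an explicit constant of the kernel. This yields a safe exploration algorithm that succeeds whenever a corridor of safe trajectories exists. For integrator chains, we prove lower bounds that hold for all safe algorithms and match the order of its exponent.

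As an example, take one integrator, the squared exponential kernel and $N$ noisy observations. The longest horizon that can be guaranteed over all errors with a corridor is
$$T=(1+o(1))\,\frac{(\log N)^2}{4B^2\Lambda^2},$$
whereas the tube of [1] allows only $T=O(\log N)$.

## II. Problem Statement

We consider a system with state $(\phi,y)\in\mathbb R\times\mathbb R^{n_y}$,
$$\phi_{t+1}=\phi_t+1,\qquad y_{t+1}=h(\phi_t,y_t,u_t)+D\,g(\phi_t,Ey_t). \tag{1}$$
One can think of $\phi$ as the position of a vehicle along a lane, of $y$ as its lateral state, and of $g$ as an unknown force field. The prior model $h$ is known, continuous, and continuously differentiable in $y$. The inputs lie in a set $\mathcal U$. The matrices $D,E$ are known and have operator norm at most one. We write $z=(\phi,\xi)\in\mathbb R^d$ for the argument of $g$, which has $q$ outputs.

**Assumption 1.** The kernel is $k(z,z')=\int e^{-a\|z-z'\|^2}P(da)$ for a probability measure $P$ on $(0,\infty)$, and
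$$\Lambda^2:=\sum_{j\in\mathbb Z}\kappa(|j|)<\infty,\qquad\text{where }\ \kappa(r):=\int 2a\,e^{-ar^2}P(da).$$
The model error satisfies $\sum_{i=1}^q\|g_i\|_k^2\le B^2$.

This covers the squared exponential kernel and the Matérn kernels with $\nu>1$, with any lengthscale. The function $\kappa$ is positive and decreasing.

**Assumption 2.** One of the following holds.

(a) $\|\partial_yh\|\le\rho$ everywhere, for some $\rho\le1$.

(b) For some $M\ge1$ and integer $p\ge1$, every product of $\tau$ values of $\partial_yh$ has norm at most $M(\tau+1)^{p-1}$.

Case (b) includes every linear prior with spectral radius one, where $p$ is the size of the largest Jordan block on the unit circle.

The state constraint is $\mathcal X=[-T,1]\times\mathcal Y$ and the safe set is $\mathcal X_{\rm safe}=[0,1]\times\mathcal Y_{\rm safe}$, for bounded polytopes $\mathcal Y_{\rm safe}\subseteq\mathcal Y$. As in [1], a backup controller keeps the system in $\mathcal X_{\rm safe}$. It takes over as soon as $\phi\ge0$, and we do not model it further.

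A *plan* consists of an initial state $(\phi,y_0)\in\mathcal X$ and inputs $u_0,\dots,u_{\tau-1}$, where $\tau=\max\{0,\lceil-\phi\rceil\}$. A *run* resets the system to this state and executes the plan. The run is *safe* if $y_t\in\mathcal Y$ for $t<\tau$ and $y_\tau\in\mathcal Y_{\rm safe}$. We study two kinds of observations.

- *Noisy:* a run reveals only $g(\phi,Ey_0)$ plus independent $\mathcal N(0,\lambda^2I)$ noise, with $\lambda>0$. This is the static setting of [1].
- *Exact:* a run reveals all its states and the values of $g$ at them.

The goal is to make a safe run from $\phi=-T$. We require this only when safe trajectories connect that position to the safe set.

**Definition 1.** A *corridor* with margin $\varepsilon$ is a pair of continuous maps $Y:[-T,1]\to\mathbb R^{n_y}$ and $U:[-T,0]\to\mathcal U$ such that
$$Y(\phi+1)=h(\phi,Y(\phi),U(\phi))+Dg(\phi,EY(\phi)),\qquad\phi\in[-T,0].$$
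Moreover, the closed $\varepsilon$-ball around $Y(\phi)$ lies in $\mathcal Y$ for all $\phi$, and in $\mathcal Y_{\rm safe}$ for $\phi\ge0$.

**Definition 2.** Fix $\varepsilon>0$ and $\delta\in(0,1/4)$. The *exploration time* $N^*(T)$ is the least $N$ for which some algorithm, possibly randomized, has both of the following properties.

1. For every $g$ satisfying Assumption 1, all runs are safe with probability at least $1-\delta$.
2. For every such $g$ that has a corridor with margin $\varepsilon$, one of the first $N$ runs starts at $\phi=-T$ with probability at least $1-\delta$.

The first property is the $\delta$-safety of [1]. Throughout, $T$ is an integer that tends to infinity. Constants, including those in asymptotic notation, may depend on all problem data except $T$.

## III. Background

In this section, we collect the facts about kernels that we need.

### A. Gaussian Processes

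Consider sites $z_1,\dots,z_n$, observed values $o_1,\dots,o_n\in\mathbb R^q$, and a regularization parameter $\eta>0$. The GP posterior variance is
$$\sigma^2(z)=\min_{c\in\mathbb R^n}\Big\|k(\cdot,z)-\sum_ic_ik(\cdot,z_i)\Big\|_k^2+\eta^2\|c\|^2, \tag{2}$$
and the posterior mean is $\mu(z)=\sum_ic_io_i$ for the minimizing $c$ [9]. Both are continuous in $z$.

**Lemma 1.** If $\sum_i\|o_i-g(z_i)\|^2\le\eta^2B^2$, then $\|g(z)-\mu(z)\|\le2B\sigma(z)$ for all $z$.

*Proof.* Write $g(z)-\mu(z)=\big(g(z)-\sum_ic_ig(z_i)\big)+\sum_ic_i\big(g(z_i)-o_i\big)$. By Cauchy–Schwarz and (2), each of the two terms has norm at most $B\sigma(z)$. ∎

For the squared exponential kernel on a cube in $\mathbb R^d$, the kernel matrix $K$ of any $n\ge2$ points satisfies
$$\log\det(I+K)\le C(\log n)^{d+1} \tag{3}$$
by [10, Theorem 5]. By continuity, the points may be repeated.

### B. Derivatives

Under Assumption 1, functions in the RKHS are continuously differentiable. The functional $f\mapsto\partial_\xi f(z)\,w$ is represented by the corresponding derivative of $k(\cdot,z)$ [11, Section 4.3]. The inner product of the representers for $(z,w)$ and $(z',w')$ is $w^\top H(z,z')w'$, where
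$$H(z,z')=\int2a\big(I-2a(\xi-\xi')(\xi-\xi')^\top\big)e^{-a\|z-z'\|^2}P(da).$$
Since $e^{-x}\le1$ and $|1-2x|e^{-x}\le1$ for $x\ge0$, we have
$$\|H(z,z')\|\le\kappa(|\phi-\phi'|). \tag{4}$$
Lastly, the RKHS of the Matérn kernel on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm [9].

## IV. Safe Exploration with Subexponential Tubes

In this section, we construct confidence tubes that grow subexponentially and use them to bound $N^*(T)$ from above.

### A. Multi-step Ahead Predictions

*Slopes along a trajectory:* At a single point, the slope of $g$ can be of order $B$. At distant points, the derivative functionals are nearly orthogonal, so the slopes share one budget.

**Lemma 2.** For any points $z_t=(\phi+t,\xi_t)$, $t=1,\dots,\tau$,
$$\sum_{t=1}^\tau\|\partial_\xi g(z_t)\|\le B\Lambda\sqrt\tau .$$

*Proof.* Choose unit vectors with $v_t^\top\partial_\xi g(z_t)w_t=\|\partial_\xi g(z_t)\|$. The sum of these terms is a linear functional of $g$. By (4), its squared norm is
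$$\sum_{s,t}(v_s^\top v_t)\,w_s^\top H(z_s,z_t)w_t\le\sum_{s,t}\kappa(|s-t|)\le\tau\Lambda^2.\qquad∎$$

*Confidence tubes:* Given a plan, its nominal trajectory starts at $\bar y_0=y_0$ and follows
$$\bar y_{t+1}=h(\phi+t,\bar y_t,u_t)+D\mu(\bar z_t),\qquad\bar z_t=(\phi+t,E\bar y_t).$$
Let $S_0=1$. For $\tau\ge1$, and with $M'=Mp^{p-1}$, define
$$S_\tau=\begin{cases}\big(\rho+B\Lambda/\sqrt\tau\big)^\tau&\text{in case (a)},\\[2pt]M'\sqrt\tau\,\exp\big((1+M'B\Lambda)\,\tau^{1-1/(2p)}\big)&\text{in case (b)}.\end{cases}$$
The tube around the nominal trajectory has radii
$$r_t=2B\sum_{s<t}S_{t-1-s}\,\sigma(\bar z_s). \tag{5}$$

**Lemma 3.** If the conclusion of Lemma 1 holds, then $\|y_t-\bar y_t\|\le r_t$ for every plan and every step $t$.

*Proof.* The error $\Delta_t=y_t-\bar y_t$ satisfies $\Delta_0=0$ and
$$\Delta_{t+1}=(A_t+J_t)\Delta_t+D(g-\mu)(\bar z_t).$$
Here $A_t$ and $J_t$ are the averages of $\partial_yh$ and $D(\partial_\xi g)E$ over the segment from $\bar y_t$ to $y_t$. Applying Lemma 2 under the average shows that $\sum_t\|J_t\|\le B\Lambda\sqrt\tau$ over any $\tau$ consecutive steps. It remains to show that a product of $\tau\ge1$ consecutive matrices $A_t+J_t$ has norm at most $S_\tau$. We number these steps $0,\dots,\tau-1$.

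In case (a), the norm is at most $\prod_t(\rho+\|J_t\|)$. The inequality of arithmetic and geometric means bounds this by $S_\tau$.

In case (b), let $\alpha=\tau^{-1/(2p)}$ and $M_\alpha=M(p/\alpha)^{p-1}$. Since $j+1\le(p/\alpha)e^{\alpha j/p}$, a product of $j$ matrices $A_t$ has norm at most $M_\alpha e^{\alpha j}$. Let $m_j$ be $e^{-\alpha j}$ times the norm of the product of the first $j$ matrices $A_t+J_t$. Variation of constants gives
$$m_j\le M_\alpha\Big(1+\sum_{t<j}\|J_t\|m_t\Big).$$
By induction, $m_\tau\le M_\alpha\prod_{t<\tau}(1+M_\alpha\|J_t\|)$. The full product therefore has norm at most $M_\alpha\exp(\alpha\tau+M_\alpha B\Lambda\sqrt\tau)\le S_\tau$. ∎

### B. Safety Constraints

We call a plan *certified* if the ball of radius $r_t$ around $\bar y_t$ lies in $\mathcal Y$ for $t<\tau$ and in $\mathcal Y_{\rm safe}$ for $t=\tau$. By Lemma 3, certified plans are safe whenever the conclusion of Lemma 1 holds. Every state in $\mathcal X_{\rm safe}$ is certified by the empty plan.

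Every tail of a certified plan, restarted at its nominal state $\bar y_s$, is again certified. Indeed, it has the same nominal trajectory, and the sum (5) has fewer terms.

### C. The Exploration Algorithm

Let
$$\Gamma=\sum_{\tau<T}S_\tau,\qquad\eta=\min\Big\{\frac12,\frac{\varepsilon}{16B\Gamma}\Big\}.$$
Let $\bar n=\lceil C_0T\eta^{-d}\rceil$ for a sufficiently large constant $C_0$. For the squared exponential kernel, we instead take $\bar n=\lceil C_0T\log^{d+1}(1/\eta)\rceil$. Set $R=1$ for exact observations. For noisy observations, set
$$R=\Big\lceil\frac{2q\lambda^2\bar n\log(2q\bar n/\delta)}{\eta^2B^2}\Big\rceil .$$

> **Algorithm 1**
> 1. Start with no data.
> 2. While some certified plan has $\sigma(\bar z_0)>2\eta$, run it $R$ times and add the site $\bar z_0$, with the average of the observations there, to the model.
> 3. If a certified plan from $\phi=-T$ exists, run it.

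**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 has both properties of Definition 2 with $N=\bar nR+1$.

*Proof.* *Number of sites.* Suppose $z$ is within $\eta/\sqrt{\kappa(0)}$ of an earlier site $z_i$. Taking $c$ to be the $i$th unit vector in (2) gives
$$\sigma^2(z)\le\kappa(0)\|z-z_i\|^2+\eta^2\le2\eta^2,$$
so $z$ is not selected. The sites are therefore separated points of $[-T,1]\times E\mathcal Y$, and there are $O(T\eta^{-d})$ of them.

For the squared exponential kernel, cover this region by $O(T)$ unit cubes. Let $K$ be the kernel matrix of the $n$ sites in one cube. Discarding the other sites only increases variances, so the chain rule for determinants gives $\log\det(I+\eta^{-2}K)\ge n\log5$. Repeating each site $\lceil\eta^{-2}\rceil$ times and applying (3) gives
$$n\log5\le C\log^{d+1}\big(n\lceil\eta^{-2}\rceil\big).$$
Hence $n=O(\log^{d+1}(1/\eta))$. In both cases there are at most $\bar n$ sites.

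*Safety.* By a Gaussian tail bound and a union bound, with probability at least $1-\delta$ every average has error at most $\eta B/\sqrt{\bar n}$. On this event, Lemma 1 applies at every iteration, so all runs are safe. We work on this event from now on.

*Completeness.* Consider the model after the loop has ended. Since tails of certified plans are certified,
$$\sigma(\bar z_t)\le2\eta\quad\text{for }0\le t\le\tau\text{ along every certified plan.} \tag{6}$$
Given a corridor, let $\pi(\phi)$ be the plan that starts at $(\phi,Y(\phi))$ with inputs $U(\phi+t)$. Its true trajectory is $Y(\phi+t)$. Its nominal points $\bar z_t(\phi)$ are defined and continuous in $\phi$ as long as $\phi+t\le1$.

Suppose that $\sigma(\bar z_t(\phi))\le4\eta$ whenever $\phi+t<0$. Then $r_t\le8B\eta\Gamma\le\varepsilon/2$ at every step. By Lemma 3, the tube lies within $\varepsilon$ of the corridor, so $\pi(\phi)$ is certified.

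Let $\phi^*$ be the infimum of those $\phi\ge-T$ for which $\pi(\phi')$ is certified for all $\phi'\in[\phi,1]$. Then $\phi^*\le0$. Fix $t$ with $\phi^*+t\le0$. For $\phi$ slightly larger than $\phi^*$ we have $\phi+t<1$, so (6) gives $\sigma(\bar z_t(\phi))\le2\eta$. By continuity, $\sigma(\bar z_t(\phi))\le4\eta$ in a neighborhood of $\phi^*$.

In a small enough neighborhood, $\phi+t<0$ implies $\phi^*+t\le0$. Thus $\pi(\phi)$ is certified for all $\phi\ge-T$ near $\phi^*$, including $\phi^*$ itself. It follows that $\phi^*=-T$ and that $\pi(-T)$ is certified. ∎

**Corollary 1.** For both kinds of observations, the following hold.

1. In case (a) with $\rho<1$, $N^*(T)=O(T^2\log T)$.
2. In case (a) with $\rho=1$, $\log N^*(T)=O(\sqrt T)$. For the squared exponential kernel, $N^*(T)\le T^{O(1)}e^{2B\Lambda\sqrt T}$.
3. In case (b), $\log N^*(T)=O(T^{1-1/(2p)})$.

*Proof.* In the first case, $S_\tau$ is summable, so $\Gamma=O(1)$. In the second, $\Gamma\le Te^{B\Lambda\sqrt T}$. In the third, $\log\Gamma=O(T^{1-1/(2p)})$. Insert these bounds into Theorem 1. ∎

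## V. Lower Bounds

In this section, we show that these exponents cannot be improved in general. We use the *chain of $p$ integrators*, which has no inputs before it reaches the safe set:
$$y^{(i)}_{t+1}=y^{(i)}_t+y^{(i+1)}_t\quad(i<p),\qquad y^{(p)}_{t+1}=y^{(p)}_t+g(\phi_t,y^{(1)}_t).$$
This is (1) with $h=Ay$, $D=e_p$, $E=e_1^\top$ and $d=2$, where $A$ is a Jordan block with $Ae_1=e_1$. We take $\mathcal Y=\mathcal Y_{\rm safe}=[-b,b]^p$ and $\varepsilon\le b/2$. Since
$$\|A^\tau\|\le\sum_{i<p}\binom\tau i\le(\tau+1)^{p-1},$$
Assumption 2(b) holds. For $p=1$, Assumption 2(a) also holds with $\rho=1$.

### A. A Weakly Repelling Lane

We spread the norm of $g$ evenly along the lane. This gives a slope of order $T^{-1/2}$ at every step, and the chain turns that slope into a growth rate equal to its $p$th root.

**Lemma 4.** Let $\alpha>0$ and $\ell=(\alpha^{p-1},\dots,\alpha,1)$. Suppose that $\Delta_0\ge0$ coordinatewise and
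$$\Delta_{t+1}=A\Delta_t+a_t\Delta_t^{(1)}e_p\quad\text{with }a_t\ge\alpha^p.$$
Then $\ell^\top\Delta_t\ge(1+\alpha)^t\,\ell^\top\Delta_0$.

*Proof.* All $\Delta_t$ are nonnegative, and $\ell^\top(A+\alpha^pe_pe_1^\top)=(1+\alpha)\ell^\top$. ∎

**Lemma 5.** There is a constant $c_0>0$ such that, for every $T$, some $g_0$ with $\|g_0\|_k\le B/2$ is odd in $\xi$ and satisfies $\partial_\xi g_0\ge c_0/\sqrt T$ on $[-T,0]\times[-2b,2b]$.

*Proof.* Let
$$g_0=\frac{B}{12b\Lambda\sqrt T}\sum_{t=1}^T\big[k(\cdot,(-t,3b))-k(\cdot,(-t,-3b))\big].$$
The sum equals the integral over $\xi'\in[-3b,3b]$ of $\sum_t\partial_{\xi'}k(\cdot,(-t,\xi'))$. By (4), the integrand has norm at most $\Lambda\sqrt T$, which gives the norm bound.

The $\xi$-derivative of the $t$th bracket is $\kappa(d_+)(3b-\xi)+\kappa(d_-)(3b+\xi)$, where $d_\pm$ is the distance to $(-t,\pm3b)$. This is positive for $|\xi|\le2b$. It is at least $6b\,\kappa(\sqrt{1+25b^2})$ when $|\phi+t|\le1$, which holds for some $t$. ∎

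Set $\alpha=(c_0/\sqrt T)^{1/p}$, and let $T$ be large enough that $\alpha\le1$. Consider two trajectories under $g_0$ that stay in $[-2b,2b]^p$ for $\tau$ steps taken at positions in $[-T,0]$. By the mean value theorem, their difference satisfies the recursion of Lemma 4. If the initial difference $\Delta_0$ is nonnegative, then
$$(1+\alpha)^\tau\,\ell^\top\Delta_0\le4pb. \tag{7}$$
Note that $\alpha T$ is of order $T^{1-1/(2p)}$.

### B. All Safe Algorithms

**Theorem 2.** For the chain of $p$ integrators under Assumption 1, the following hold.

1. With noisy observations, $\log N^*(T)=\Theta(T^{1-1/(2p)})$.
2. With exact observations and a Matérn kernel with $\nu>1$, $\log N^*(T)=\Theta(T^{1-1/(2p)})$.
3. With noisy observations and $p=1$, $\log N^*(T)\ge(2B\Lambda-o(1))\sqrt T$. For the squared exponential kernel,
$$\log N^*(T)=(2B\Lambda+o(1))\sqrt T .$$

*Proof.* The upper bounds are in Corollary 1. For the lower bounds, fix an algorithm that satisfies Definition 2 with $N$ runs.

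*A two-point bound.* Let $f_0$ be odd in $\xi$ with $\|f_0\|_k\le B$. For $0<\theta\le b/2$, let $f_1(\phi,\xi)=f_0(\phi,\xi-\theta)$. The two functions have the same norm, and they have the corridors $Y\equiv0$ and $Y\equiv\theta e_1$. Subtracting $\theta e_1$ from a trajectory under $f_1$ gives a trajectory under $f_0$.

Suppose that no initial state at $\phi=-T$ is safe under both functions. Let $F$ be the event that one of the first $N$ runs starts at $-T$ and that the first such run would be safe under $f_0$. Then $F$ has probability at least $1-2\delta$ under $f_0$ and at most $2\delta$ under $f_1$.

By Lemma 2 with $\tau=1$, we have $|f_0-f_1|\le\theta B\Lambda$. The Kullback–Leibler divergence between the two histories is thus at most $N(\theta B\Lambda)^2/(2\lambda^2)$. Pinsker's inequality gives
$$N\ge\frac{4(1-4\delta)^2\lambda^2}{(\theta B\Lambda)^2}. \tag{8}$$

*Part 1.* Take $f_0=g_0$ and $\theta=5pb\,\alpha^{1-p}(1+\alpha)^{-T}$, which is at most $b/2$ for large $T$. An initial state that is safe under both functions yields two trajectories under $g_0$ that stay in $[-2b,2b]^p$ and have $\Delta_0=\theta e_1$. This contradicts (7). Hence (8) applies, and $\log N\ge(2-o(1))\alpha T$.

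*Part 2.* Let $\theta=5pb(1+\alpha)^{1-T}$. Let $\chi$ be a smooth function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\zeta$ be smooth and compactly supported, and equal to $1$ on $[0,1]\times[-b,b]$. For an integer $L\ge1$ and $j=1,\dots,L$, define $a_j=-T+j/L$ and
$$f_j(\phi,\xi)=g_0(\phi,\xi)+\theta\,\chi\big(L(a_j-\phi)\big)\,\zeta(\phi+T,\xi).$$
The RKHS is $H^{\nu+1}(\mathbb R^2)$. With $m=\lceil\nu+1\rceil$, bounding derivatives up to order $m$ gives $\|f_j-g_0\|_k\le C\theta L^m$. Choose $L=\lfloor(B/(2C\theta))^{1/m}\rfloor$, so that $\|f_j\|_k\le B$.

Consider a run that starts at $\phi\in[-T,a_j-1/L]$ and is safe under $g_0$. It has $T$ steps. Under $f_j$, its first step is displaced by $\theta e_p$. The remaining $T-1$ steps take place at positions $\ge a_j$, where $f_j=g_0$. By (7) and the choice of $\theta$, the run is unsafe under $f_j$.

Now suppose that $N\le L/2$. Since $g_0$ has the corridor $Y\equiv0$, with probability at least $1-2\delta$ under $g_0$ all runs are safe and one of the first $N$ starts at $-T$. The first $N$ starting positions meet at most half of the disjoint intervals $(a_j-1/L,a_j)$. Hence, for some fixed $j$, with probability at least $(1-2\delta)/2$ this event occurs and those positions avoid the $j$th interval.

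In that case, the first run that starts below $a_j$ starts in $[-T,a_j-1/L]$. All earlier runs visit only positions where $f_j=g_0$. With the same internal randomness, the algorithm therefore makes this same run under $f_j$, where it is unsafe. Since $(1-2\delta)/2>\delta$, this contradicts $\delta$-safety. Thus $N>L/2$, and $\log N\ge(1/m-o(1))\alpha T$.

*Part 3.* Let $c=B/(\Lambda\sqrt T)$ and $f_0=c\sum_{t=1}^T\partial_{\xi'}k(\cdot,(-t,\xi'))\big|_{\xi'=0}$. By (4), $\|f_0\|_k\le B$. Explicitly,
$$f_0(\phi,\xi)=c\,\xi\,G(\phi,\xi),\qquad G(\phi,\xi)=\sum_{t=1}^T\kappa\Big(\sqrt{(\phi+t)^2+\xi^2}\Big).$$
Fix $\omega\in(0,1/2)$. Choose an integer $J$ and $\xi_0\in(0,b)$ such that
$$\sum_{|j|\le J}\kappa\Big(\sqrt{j^2+\xi_0^2}\Big)\ge(1-\omega)\Lambda^2.$$

Consider a trajectory under $f_0$ that starts at $\phi=-T$ and stays in $[-2b,2b]$. Each step multiplies $|y_t|$ by $1+cG\ge1+c\kappa(2b)$, so only $O(\sqrt T)$ steps have $|y_t|>\xi_0$. In all other steps, apart from the first and last $J$, the factor is at least $1+c(1-\omega)\Lambda^2$. Consequently,
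$$|y_0|\le2b\big(1+c(1-\omega)\Lambda^2\big)^{-T+O(\sqrt T)}=e^{-(1-\omega)B\Lambda\sqrt T+O(1)}.$$

Take $\theta=e^{-(1-2\omega)B\Lambda\sqrt T}$. For large $T$, safety under $f_0$ forces $|y_0|<\theta/2$, and safety under $f_1$ forces $|y_0-\theta|<\theta/2$. These conditions are incompatible. So (8) gives $\log N\ge2(1-2\omega)B\Lambda\sqrt T-O(1)$, and $\omega$ was arbitrary. ∎

### C. Lipschitz Tubes

We now compare with [1]. Let $\sigma_n$ be the posterior standard deviation after $n$ noisy observations, that is, (2) with $\eta=\lambda$. On the integrator chain, the tube of [1] consists of sets $R_t$ with centers $\bar y_t\in R_t$ that satisfy
$$R_{t+1}-\bar y_{t+1}\supseteq A(R_t-\bar y_t)\oplus[-w_t,w_t]\,e_p,\qquad w_t=\beta_n\sigma_n(\bar z_t)+L_g\max_{y\in R_t}\|y-\bar y_t\|. \tag{9}$$
Here $\beta_n\ge B$, and $L_g$ is a Lipschitz constant for $g$.

**Proposition 1.** Let $L_g>0$. If a tube of $T$ steps satisfies (9) and $R_T\subseteq\mathcal Y$, then
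$$n\ge c\,(1+L_g^{1/p})^{2T}-\lambda^2$$
for a constant $c>0$, wherever the observations were taken.

*Proof.* Let $\Delta_1=B\sigma_n(\bar z_0)e_p$ and $\Delta_{t+1}=A\Delta_t+L_g\Delta_t^{(1)}e_p$. By induction, $\Delta_t\in R_t-\bar y_t$, so the coordinates of $\Delta_T$ are at most $2b$. Lemma 4 with $\alpha=L_g^{1/p}$ gives $\sigma_n(\bar z_0)\le C(1+L_g^{1/p})^{-T}$.

On the other hand, every $k(\cdot,z)$ has norm one. Writing $s$ for the $\ell_1$ norm of the weights in (2), we obtain
$$\sigma_n^2(z)\ge\min_{s\ge0}\Big\{\max(1-s,0)^2+\frac{\lambda^2s^2}{n}\Big\}=\frac{\lambda^2}{\lambda^2+n}.\qquad∎$$

Knowing the true Lipschitz constant does not help in the worst case. The function $B\kappa(0)^{-1/2}\,\partial_{\xi'}k(\cdot,(0,\xi'))|_{\xi'=0}$ has norm $B$, the corridor $Y\equiv0$, and slope $B\sqrt{\kappa(0)}$ at the origin.

### D. Discussion

The drift cannot be dropped from the upper bounds. If the kernel ignores $\phi$, a single bracket in Lemma 5 gives a constant slope along the whole lane. Part 1 of the proof of Theorem 2 then gives $N^*(T)=\exp(\Omega(T))$ for noisy observations. It also matters that $B$ stays fixed as the lane gets longer, since Lemma 2 gives only a constant average slope when $B$ grows like $\sqrt T$.

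The restriction to Matérn kernels in Part 2 cannot be dropped either. With exact observations and the squared exponential kernel, the bound of Theorem 1 is polynomial in $T$.

Our results count runs and say nothing about computation, since Algorithm 1 requires a global search over plans. We also leave open the leading constant of the exponent for Matérn kernels and for $p\ge2$.

## VI. Conclusion

We studied how the cost of safe exploration grows with the return horizon in drifting, resettable systems whose model error has a fixed RKHS norm bound. Under noisy observations, a chain of $p$ integrators has exploration time $\exp(\Theta(T^{1-1/(2p)}))$. The exponential cost of Lipschitz tubes can therefore be avoided on these systems, but no safe algorithm achieves a polynomial cost.

## References

[1] T. Koller, F. Berkenkamp, M. Turchetta, and A. Krause, "Learning-based model predictive control for safe exploration," *IEEE Conference on Decision and Control*, 2018.

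[2] M. Prajapat, J. Köhler, A. Lahr, A. Krause, and M. N. Zeilinger, "Finite-sample-based reachability for safe control with Gaussian process dynamics," arXiv:2505.07594, 2025.

[3] M. Prajapat, J. Köhler, M. N. Zeilinger, and A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650, 2025.

[4] J. Scarlett, I. Bogunovic, and V. Cevher, "Lower bounds on regret for noisy Gaussian process bandit optimization," *Conference on Learning Theory*, 2017.

[5] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," *International Conference on Machine Learning*, 2015.

[6] A. D. Bull, "Convergence rates of efficient global optimization algorithms," *Journal of Machine Learning Research*, vol. 12, 2011.

[7] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," *IEEE Conference on Decision and Control*, 2021.

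[8] J. Moro, J. V. Burke, and M. L. Overton, "On the Lidskii–Vishik–Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure," *SIAM Journal on Matrix Analysis and Applications*, vol. 18, 1997.

[9] M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur, "Gaussian processes and kernel methods: A review on connections and equivalences," arXiv:1807.02582, 2018.

[10] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," *International Conference on Machine Learning*, 2010.

[11] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.
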